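# Exact Neuron Counts for Proximal Networks Solving Fused Lasso and Related Signal Approximators

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recurrent networks for optimization are compared by their number of neurons, that is, of state variables. This paper determines the least possible number for the problem $\min_x \frac12\|x-y\|^2+\sum_i g_i(A_ix)$, when the network must work for all convex penalties $g_i$ and accesses them through their proximal maps. The answer is the least rank of $AA^T-T$ over matrices $T$ that are block triangular in some order, with positive scalar diagonal blocks. The lower bound allows nonlinear, adaptive, and repeated evaluations, subject to a countable Lipschitz condition. It is attained by a Lyapunov stable, globally convergent network with affine wiring, which may use each activation several times. For signals of length $n$, the number is $n-1$ for the fused lasso structure, $\lfloor n/3\rfloor$ for first differences, and $\lceil 2(n-3)/5\rceil$ for second differences. Computing it in general is NP-hard. If $A$ has full row rank, the lower bound also holds for the $l_1$ penalty itself, among affine networks with one saturating unit per row and a unique equilibrium. For the $l_1$ fused lasso, an explicit exponentially stable network uses $\lfloor n/3\rfloor$ neurons and $2n-1$ projections.**

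***Index Terms*—Fused lasso, global convergence, lower bound, minimal lifting, neural network, trend filtering.**

## I. Introduction

Many methods for denoising a signal $y\in R^n$ solve

$$\min_x\ \frac12\|x-y\|^2+\sum_{i=1}^m g_i(A_ix)\tag{SA}$$

where the $A_i\in R^{k_i\times n}$ are nonzero and the $g_i:R^{k_i}\to R$ are convex. The blocks $A_i$ are stacked into $A\in R^{k\times n}$. Let $D$ be the first difference matrix. With absolute values as penalties, $A=[I;D]$ gives the fused lasso signal approximator (FLSA), $A=D$ gives total variation denoising, and second differences give trend filtering [2].

Since the work of Tank and Hopfield [3], such problems have been solved by circuits whose equilibria encode the minimizer. Each neuron requires an integrator, and many designs aim to reduce their number [4], [5]. Mohammadi [1] solved FLSA with $n-1$ neurons, although it has $2n-1$ nonsmooth terms, by feeding one projection into another. This raises the question of how many neurons consecutive projections can remove, and whether any other device can remove more.

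The closest lower bounds come from operator splitting. Ryu [6] proved that a resolvent splitting for three monotone operators must store more than one copy of the variable. Malitsky and Tam [7] showed that $m$ operators require $m-1$ copies when each resolvent is used once. Linear compositions are treated in [8] and [9]. Morin *et al.* [10] allowed forward evaluations and expressed the minimal lifting as the least rank of a kernel with a triangular structure. Their formula is the closest predecessor of the one below. These works assume linear wiring and count whole copies of the underlying spaces. They do not determine the number of scalar states for a given matrix $A$ and a known quadratic term.

The contributions are as follows.

1) For every $A$, the least number of neurons of a proximal network that is exact for all convex penalties is a matrix invariant $\tau(A)$. Nonlinear wiring, adaptive step sizes, and repeated calls do not lower it, and requiring global convergence does not raise it (Theorems 1 and 3).
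2) If $A$ has full row rank, the same lower bound holds for the $l_1$ penalty among affine networks with $k$ saturating units and a unique equilibrium (Theorem 4).
3) The invariant is evaluated for the problems considered in [1] (Section V). That network is minimal for general fused penalties. For first and second differences alone, about $n/3$ and $2n/5$ neurons are necessary and sufficient.
4) Deciding whether $\tau(A)\le r$ is NP-complete for scalar blocks (Theorem 6).

Section II defines the model and constructs the network, and Section III proves its stability. Section IV contains the lower bounds. Section V treats particular problems, Section VI proves NP-completeness, and Section VII concludes.

## II. Neurodynamic Model

Put $Q=AA^T$, $b=Ay$, and $g(v)=\sum_i g_i(v_i)$, where a subscript denotes a block. The dual of (SA) minimizes

$$F(z)=\tfrac12z^TQz-b^Tz+g^*(z).$$

A minimizer $z^*$ exists. The minimizers are characterized by $b-Qz^*\in\partial g^*(z^*)$, and each gives the solution $x^*=y-A^Tz^*$.

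The *activation* of block $i$ with step $\gamma>0$ is $P_i^\gamma=(\gamma I+\partial g_i^*)^{-1}$. It is $1/\gamma$-Lipschitz, and

$$\zeta=P_i^\gamma(p)\iff \zeta\in\partial g_i(p-\gamma\zeta).\tag{1}$$

Evaluating it is equivalent to evaluating the proximal map of $\gamma g_i$. For $g_i=\lambda|\cdot|$, it projects $p/\gamma$ onto $[-\lambda,\lambda]$.

*Definition 1 (Proximal Network):* A proximal network with $r$ neurons is a system $\dot s=f(s)$, $x=o(s)$, with $s\in R^r$. It evaluates $f(s)$ and $o(s)$ through finitely many calls $\zeta_t=P_{i_t}^{\gamma_t}(p_t)$. The next call, the decision to stop, and the final values are determined by $s$ and the previous answers. The rules may depend on $A$ and $y$, but not on $g$. For each sequence of blocks, the map $(s,\zeta_1,\dots,\zeta_{t-1})\mapsto(\gamma_t,p_t)$ must be *countably Lipschitz*: its domain is a countable union of sets on each of which it is Lipschitz.

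The network is *exact* if, for every $g$, it has an equilibrium and every equilibrium has output $x^*$.

The regularity condition allows arithmetic, smooth functions, and branching. An iteration $s\leftarrow\Phi(s)$ is covered by taking $f(s)=\Phi(s)-s$. Differential inclusions with set-valued activations and systems with time-varying coefficients are not covered.

*Definition 2:* A $k\times k$ matrix $T$ is a *sweep matrix* if, in some order of the blocks, it is block lower triangular with diagonal blocks $\gamma_iI$, where $\gamma_i>0$. Define

$$\tau(A)=\min\{\operatorname{rank}(Q-T):T\text{ is a sweep matrix}\}.$$

Sweep matrices are invertible, so $Q-T$ is injective on $\ker Q$. Hence,

$$\tau(A)\ge k-\operatorname{rank}A.\tag{2}$$

The minimum has a more explicit form. Fix an order of the blocks and number them accordingly. Let

$$L_i=\{u\in R^k: u_j=0,\ (Qu)_j=0\text{ for all }j<i\}.$$

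Let $E_i$ be the orthogonal complement of $L_{i+1}$ in $L_i$, so that $R^k=E_1\oplus\dots\oplus E_m$. The map $R_i^\gamma u=\gamma u_i-(Qu)_i$ vanishes on $L_{i+1}$. Put

$$d_i=\max_{\gamma>0}\ \dim\ker\big(R_i^\gamma|_{E_i}\big).$$

*Lemma 1:* $\tau(A)=k-\max\sum_i d_i$, where the maximum is over the orders of the blocks.

*Proof:* Let $T$ be a sweep matrix for a given order, and let $X=\ker(Q-T)$. Every $u\in X\cap L_i$ satisfies $R_i^{\gamma_i}u=0$. Orthogonal projection onto $E_i$ therefore maps $X\cap L_i$ into $\ker(R_i^{\gamma_i}|_{E_i})$, with kernel $X\cap L_{i+1}$. Thus $\dim X\le\sum_i d_i$.

Conversely, choose $\gamma_i$ attaining $d_i$. Put $X_i=\ker(R_i^{\gamma_i}|_{E_i})$ and $X=\bigoplus_iX_i$. A vector $u\in X_j$ with $u_j=0$ lies in $L_{j+1}$, and so is zero. If $u\in X$ and $u_1=\dots=u_{i-1}=0$, it follows successively that its components in $X_1,\dots,X_{i-1}$ vanish. Then $R_i^{\gamma_i}u=0$.

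Consequently, on $X$, the vector $(Qu)_i-\gamma_iu_i$ is a linear function of $u_1,\dots,u_{i-1}$. These functions define the block rows of a sweep matrix that agrees with $Q$ on $X$. ■

Suppose all blocks are scalar. Call a sequence of distinct indices *free* if each member $i$ has a *witness* $u\in R^k$ satisfying

$$u_j=(Qu)_j=0\ \text{ for all earlier members }j,\qquad u_i(Qu)_i>0.$$

Here $d_i\le1$, with equality exactly when $i$ has a witness relative to all its predecessors. The indices with $d_i=1$ thus form a free sequence, and every free sequence can be completed to an order. Lemma 1 becomes

$$\tau(A)=k-\text{(maximum length of a free sequence)}.\tag{3}$$

The network can now be constructed. Take a sweep matrix $T$ and a factorization $Q-T=UV^T$ with $U,V\in R^{k\times r}$. The inclusion $c\in Tz+\partial g^*(z)$ has a unique solution $z=Z(c)$, computed by the consecutive activations

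$$z_i=P_i^{\gamma_i}\Big(c_i-\sum_{j<i}T_{ij}z_j\Big).$$

The map $Z$ has a Lipschitz constant $\ell$ that depends only on $T$.

The matrix $\tilde Q=Q+VV^T$ is positive definite. Indeed, $\tilde Qu=0$ gives $Qu=0$ and $V^Tu=0$, hence $Tu=0$. Let $\alpha$ and $\beta$ be its least and greatest eigenvalues, and let $P^\beta$ act blockwise. For an integer $K\ge0$, define

$$z^0=Z(b-Us),\qquad z^{j+1}=P^\beta\big(\beta z^j-\tilde Qz^j+b+Vs\big),\quad 0\le j<K.$$

The network is given by

*State Equation*
$$\frac{ds}{dt}=V^Tz^K-s\tag{4}$$

*Output Equation*
$$x=y-A^Tz^K.\tag{5}$$

It has $r$ neurons and affine wiring, and it uses each activation $K+1$ times. It is called *single-pass* when $K=0$. If $r=0$, then $T=Q$ and $Z(b)$ is already a dual solution. Section III therefore assumes $r\ge1$.

## III. Stability Analysis

We first show that (4) is a gradient flow with a small relative error. Relative errors of this type are classical for the proximal point method [11]. Let

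$$W(s)=\min_z\ F(z)+\tfrac12\|V^Tz-s\|^2.$$

Since $\tilde Q\succ0$, the minimizer $\hat z(s)$ is unique and Lipschitz in $s$. The function $W$ is convex, with gradient $\nabla W(s)=s-V^T\hat z(s)$. Its minimizers are the points $V^Tz^*$, and at each of them $\hat z$ minimizes $F$.

*Lemma 2:* For every $s$,

$$\|z^K-\hat z(s)\|\le\ell\,\|U+V\|\,(1-\alpha/\beta)^K\,\|\nabla W(s)\|.$$

*Proof:* Optimality of $\hat z$ reads $b+V\nabla W\in Q\hat z+\partial g^*(\hat z)$. Substituting $Q=T+UV^T$ and $V^T\hat z=s-\nabla W$ gives

$$\hat z=Z\big(b-Us+(U+V)\nabla W\big).$$

This proves the case $K=0$. The map $z^j\mapsto z^{j+1}$ fixes $\hat z$ and is a contraction with factor $1-\alpha/\beta$. ■

The minimizer of $W$ need not be unique, so we must exclude an endless drift along the set of minimizers. The next proof adapts the length estimates of Manselli and Pucci [12] and of Daniilidis *et al.* [13].

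*Lemma 3:* For each $r$ there are $\delta\in(0,1/2)$ and $C$ with the following property. Let $W$ be a convex $C^1$ function on $R^r$ with a minimizer $s^*$. Let $s(\cdot)$ be a $C^1$ curve on a compact interval starting at $0$, along which $\nabla W\ne0$ and $\|\dot s+\nabla W\|\le\delta\|\nabla W\|$. Then its length is at most $C\|s(0)-s^*\|$.

*Proof:* Put $c=(8r+8)^{-1/2}$, and let $\Theta$ be a finite $c$-net of the unit sphere. Set $C_0=4|\Theta|/c$ and $\kappa=1/(2r+2)$, and take $\delta=\kappa/(4C_0)$.

Reparametrize the curve by arc length on $[0,\Lambda]$. The function $W$ strictly decreases along it, and its unit tangent is within $2\delta$ of $-\nabla W/\|\nabla W\|$. By convexity, whenever $t\le t'$ and $W(w)\le W(s(t'))$,

$$\|s(t')-w\|\le\|s(t)-w\|+2\delta(t'-t).\tag{6}$$

Let $J(h)$ be the maximum of $(t'-t)/\|s(t')-s(t)\|$ over $0\le t\le t'\le h$, with value $1$ on the diagonal. The curve is injective and $C^1$, so $J$ is continuous and $J(0)=1$. We show that $J(h)\le2C_0$ implies $J(h)\le C_0$.

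For $t<t_1<t_2\le h$, put $a=s(t_1)-s(t)$ and $a'=s(t_2)-s(t)$. By (6), $\|a-a'\|\le\|a'\|+\kappa\|a\|$. Squaring gives $a^Ta'\ge-\kappa\|a\|\|a'\|$.

Consider the unit vectors pointing from $s(t)$ to later points of $s([0,h])$. By Carathéodory's theorem, every point of their closed convex hull has squared norm at least $1/(r+1)-\kappa=4c^2$. Normalize the point of least norm and approximate it in $\Theta$. This gives $\theta\in\Theta$ with

$$\theta^T(s(t')-s(t))\ge c\|s(t')-s(t)\|\quad\text{for all }t'\in(t,h].$$

Let $I_\theta$ be the set of $t<h$ with this property. On $I_\theta$, the function $\theta^Ts$ is injective and has derivative at least $c$. The measure of $I_\theta\cap[t,t']$ is therefore at most $c^{-1}\operatorname{diam}s([t,t'])$. Summing over $\theta$ and using (6),

$$t'-t\le\frac{C_0}4\operatorname{diam}s([t,t'])\le\frac{C_0}{2}\|s(t')-s(t)\|+C_0\delta(t'-t).$$

Thus $J(h)\le C_0$, and by continuity $J(\Lambda)\le C_0$. Finally, (6) with $w=s^*$ gives

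$$\Lambda\le C_0\big(2\|s(0)-s^*\|+2\delta\Lambda\big).$$

So $C=4C_0$ suffices. ■

*Theorem 1:* There is a $K$, depending only on $A,T,U,V$, for which the network (4), (5) is exact. For every $y$ and $g$, each equilibrium is stable in the sense of Lyapunov, each trajectory converges to an equilibrium, and the output converges to $x^*$. The convergence is exponential if $Q\succ0$.

*Proof:* The right-hand side $f$ of (4) is Lipschitz, and $f+\nabla W=V^T(z^K-\hat z)$. By Lemma 2, we can choose $K$ so that $\|f+\nabla W\|\le\delta\|\nabla W\|$, with $\delta$ as in Lemma 3.

The equilibria are then the minimizers of $W$. At each of them $z^K=\hat z$, so the output is $x^*$.

A nonconstant trajectory never meets an equilibrium, by uniqueness of solutions. Lemma 3 bounds its total length by $C\|s(0)-s^*\|$ for every equilibrium $s^*$. This proves stability and convergence. By continuity, the limit is an equilibrium and the output tends to $x^*$.

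If $Q\succ0$, then $W$ is strongly convex. The exponential rate follows from $\dot W\le-(1-\delta)\|\nabla W\|^2$. ■

Under an additional condition, one pass is enough.

*Theorem 2:* The single-pass network is always exact. If $Q\succ0$, its equilibrium is unique. If also $T+T^T\succ0$, the equilibrium is globally exponentially stable.

*Proof:* Write $z=Z(b-Us)$, $v=b-Us-Tz$, and $\rho=V^Tz-s$. Then $v\in\partial g^*(z)$, and hence $U\rho\in\partial F(z)$. An equilibrium therefore gives a dual minimizer $z$ with $s=V^Tz$. Conversely, $Z(b-UV^Tz^*)=z^*$ for every dual minimizer. This proves the first two statements.

Choose $\mu>0$ with $u^TTu\ge\mu\|u\|^2$ for all $u$. Along a trajectory, $z$ and $v$ are locally Lipschitz. The subgradient inequality shows that $F(z)$ is locally Lipschitz too, with derivative $(U\rho)^T\dot z$ almost everywhere. Monotonicity gives $\dot v^T\dot z\ge0$, while $\dot v=-U\rho-T\dot z$. Therefore,

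$$\frac d{dt}F(z)\le-\mu\|\dot z\|^2.$$

Moreover, $\dot\rho=V^T\dot z-\rho$ gives

$$\frac d{dt}\|\rho\|^2\le\|V\|^2\|\dot z\|^2-\|\rho\|^2.$$

Choose $\epsilon>0$ with $\epsilon\|V\|^2\le\mu$. Then $\Psi=F(z)-F(z^*)+\epsilon\|\rho\|^2$ satisfies $\dot\Psi\le-\epsilon\|\rho\|^2$.

Strong convexity and $U\rho\in\partial F(z)$ give $F(z)-F(z^*)=O(\|\rho\|^2)$ and $\|z-z^*\|=O(\|\rho\|)$. Since $s-s^*=V^T(z-z^*)-\rho$ and $\rho$ is Lipschitz in $s$, the quantities $\Psi$, $\|\rho\|^2$, and $\|s-s^*\|^2$ are comparable. All three decay exponentially. ■

## IV. Minimality of the Neural Solution

### A. General Penalties

The lower bound uses only smooth, strongly convex penalties. Let $\mathcal G$ consist of all $g$ with $g_i=\frac12\|\cdot\|^2+\varphi_i$, where each $\varphi_i$ is $C^2$ and

$$\|\varphi\|:=\max_i\sup_w\max\{|\varphi_i(w)|,\|\nabla\varphi_i(w)\|,\|\nabla^2\varphi_i(w)\|\}<\tfrac12.$$

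This is an open ball in a Banach space, so Baire's theorem applies to it.

For $g\in\mathcal G$, put $v(g)=Ax^*$ and $z(g)=\nabla g(v(g))$. Both are Lipschitz in $g$, because $x\mapsto x+A^T\nabla g(Ax)$ is strongly monotone with modulus one.

By (1), call $t$ returns the gradient of $g_{i_t}$ at $w_t=p_t-\gamma_t\zeta_t$. The call is a *hit* if $w_t=v_{i_t}(g)$. The perturbation in the next proof follows an idea in [6].

*Lemma 4:* At an equilibrium of an exact network with $g\in\mathcal G$, every block receives a hit.

*Proof:* Suppose block $i$ does not. Choose a smooth, compactly supported $\psi$ that vanishes near the finitely many points $w_t$ of this block and satisfies $A_i^T\nabla\psi(v_i(g))\ne0$. Add a small multiple of $\psi$ to $g_i$. All answers remain the same, and so do the equilibrium and its output. The output is no longer optimal, which is a contradiction. ■

*Theorem 3:* Every exact proximal network has at least $\tau(A)$ neurons. This holds even if exactness is required only for $g\in\mathcal G$. Together with Theorem 1, the least number of neurons is therefore $\tau(A)$, whether or not global convergence is required.

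*Proof:* *Step 1 (Fixing the course of the computation).* Choose one equilibrium $s$ for each $g\in\mathcal G$. For the evaluation at $s$, record the sequence of blocks, the Lipschitz pieces used, and the set of hits. Also record an integer $M$ such that

$$\|s\|,\ \|p_t\|,\ \gamma_t,\ \gamma_t^{-1}\le M,$$

and such that $\|w_t-v_{i_t}(g)\|\ge1/M$ for each call that is not a hit.

There are countably many records. By Baire's theorem, the penalties sharing one record form a set $\mathcal S$ that is dense in some nonempty open set $O\subset\mathcal G$. Number the blocks in the order of their first hits, which exist by Lemma 4.

*Step 2 (Moving the solution).* Fix $g^0\in O$. For $u\in R^k$, put $z^u=z(g^0)+u$ and $v^u=v(g^0)-Qu$. Let $\chi_i$ be smooth, equal to one within distance $1/(4M)$ of $v_i^0$, and equal to zero beyond distance $1/(2M)$. Define

$$g_i^u(w)=g_i^0(w)+\chi_i(w)\big(z_i^u-\nabla g_i^0(v_i^u)\big)^T(w-v_i^0).$$

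Fix $\epsilon>0$ so small that $\|u\|\le\epsilon$ implies $g^u\in O$ and $\|Qu\|\le1/(8M)$. For these $u$, we have $\nabla g^u(v^u)=z^u$ and $v^u=b-Qz^u$. Thus $v(g^u)=v^u$ and $z(g^u)=z^u$.

Let $\eta>0$ be small. For each such $u$, choose a member of $\mathcal S$ within $\eta$ of $g^u$, and consider its recorded evaluation. All constants below are independent of $u$ and $\eta$. A hit on block $i$ satisfies

$$\zeta_t=z_i^u+O(\eta),\qquad p_t=v_i^u+\gamma_tz_i^u+O(\eta).\tag{7}$$

For any other call on block $i$, the point $w_t$ lies outside the support of $\chi_i$. Hence,

$$\zeta_t=\nabla g_i^0(w_t)+O(\eta),\qquad w_t+\gamma_t\nabla g_i^0(w_t)=p_t+O(\eta).\tag{8}$$

*Step 3 (Comparing two evaluations).* Write $\Delta$ for the difference between the evaluations for $u$ and $u'$. For a call that is not a hit, the points $w_t$ are bounded. Equation (8) and the monotonicity and Lipschitz continuity of $\nabla g_i^0$ then give

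$$\|\Delta\zeta_t\|=O(\|\Delta p_t\|+|\Delta\gamma_t|+\eta).$$

For a hit on block $j$, (7) gives $\Delta\zeta_t=\Delta u_j+O(\eta)$.

Both evaluations use the same Lipschitz pieces. By induction over the calls, at the first hit $t$ of block $i$,

$$\|\Delta p_t\|+|\Delta\gamma_t|=O\Big(\|\Delta s\|+\sum_{j<i}\|\Delta u_j\|+\eta\Big).$$

Let $u^{[j]}$ be the component of $u$ in $E_j$. The blocks $u_1,\dots,u_{i-1}$ depend only on $u^{[1]},\dots,u^{[i-1]}$, and $R_i^\gamma$ vanishes on $E_j$ for $j>i$. Subtracting the two instances of (7) therefore yields

$$\big\|R_i^{\gamma}\Delta u^{[i]}\big\|=O\Big(\|\Delta s\|+\sum_{j<i}\|\Delta u^{[j]}\|+\eta\Big),\tag{9}$$

where $\gamma\in[1/M,M]$ is the step of this call in the evaluation for $u$.

*Step 4 (Counting).* Partition the ball $\|u\|\le\epsilon$ into $O(\eta^{-r})$ classes, in each of which $s$ varies by at most $\eta$.

Suppose that $u^{[1]},\dots,u^{[i-1]}$ also vary by at most $\eta$ in a class, and fix one member $u$. The right-hand side of (9) is then $O(\eta)$ for every other member $u'$. If $d_i<\dim E_i$, the $(d_i+1)$th smallest singular value of $R_i^\gamma|_{E_i}$ is positive and continuous in $\gamma$. It is thus bounded away from zero on $[1/M,M]$.

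It follows that the bounded vectors $\Delta u^{[i]}$ lie within $O(\eta)$ of one subspace of dimension $d_i$. This is also true when $d_i=\dim E_i$. The class can therefore be split into $O(\eta^{-d_i})$ classes in which $u^{[i]}$ varies by at most $\eta$.

After $m$ stages, a fixed $k$-dimensional ball is covered by $O(\eta^{-r-\sum_id_i})$ sets of diameter $O(\eta)$. Letting $\eta\to0$ gives $r\ge k-\sum_id_i$, and Lemma 1 gives $r\ge\tau(A)$. ■

### B. The $l_1$ Penalty

For a fixed $l_1$ penalty, some restriction on the network is unavoidable. The solution is continuous and piecewise affine in $y$, so a large enough feedforward network computes it without any state [14]. We consider networks that, like the one in [1], have one projection per row of $A$. Their weights may be tailored to the penalty.

Let $\operatorname{sat}$ be the projection onto the cube $[-1,1]^k$.

*Theorem 4:* Let $A$ have full row rank and scalar blocks, and let $g=\lambda\|\cdot\|_1$ with $\lambda>0$. Consider a network with $r$ neurons and units

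$$\zeta=\operatorname{sat}(p),\qquad p=Bs+N\zeta+Cy+c,$$

where $N$ is strictly lower triangular, and $\dot s$ and $x$ are affine in $(s,\zeta,y)$. Suppose that for every $y$ it has exactly one equilibrium, with output $x^*$. Then $r\ge\tau(A)$.

*Proof:* For $\sigma\in\{-1,0,1\}^k$, let $\Omega_\sigma$ be the box defined by $p_i\le-1$, $|p_i|\le1$, or $p_i\ge1$, according to $\sigma_i$. Since $Q\succ0$, the optimality conditions show that

$$p\mapsto\lambda Q\operatorname{sat}(p)+p-\operatorname{sat}(p)$$

is a bijection onto the space of vectors $b=Ay$. Let $Y_\sigma^*$ be the set of $y$ corresponding to $\Omega_\sigma$. These $3^k$ polyhedra have nonempty, disjoint interiors.

On $Y_\sigma^*$, the solution is the projection of $y-\lambda A^T\sigma$ onto the null space of the rows with $\sigma_i=0$. The rows of $A$ are independent, so these $3^k$ affine maps are distinct.

The equilibria $(y,s,p)$ of the network with $p\in\Omega_\sigma$ form a polyhedron. By uniqueness, it projects injectively onto a polyhedron $Y_\sigma$ of inputs, on which the output is affine. The $Y_\sigma$ cover $R^n$, and none can meet two of the $Y^*_{\sigma'}$ in sets with nonempty interior. By counting, the $Y_\sigma$ are exactly the $Y^*_{\sigma'}$ in some order.

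For each $\sigma$, some equilibrium has $p$ in the interior of $\Omega_\sigma$. Otherwise, by convexity, one defining inequality would be tight throughout, and $Y_\sigma$ would lie in another cell. Apply this to a $\sigma$ without zero entries. Near that equilibrium $\zeta$ is constant, so uniqueness forces the coefficient matrix of $s$ in $\dot s$ to be invertible. Eliminating $s$ gives the equilibrium equation

$$p-H\operatorname{sat}(p)=C'y+c',\qquad \operatorname{rank}(H-N)\le r.$$

The recession cone of $Y_0$ is the subspace $\ker C'$. Among the $Y^*_\sigma$, only $Y_0^*$ has a subspace as its recession cone, namely $\ker A$. Thus $Y_0=Y_0^*$, and $C'=G^{-1}A$ for an invertible $G$. Comparing the two descriptions of this cell gives

$$G\big((I-H)[-1,1]^k-c'\big)=\lambda Q[-1,1]^k.$$

Hence $c'=0$, and $G(I-H)$ equals $\lambda Q$ times a signed permutation matrix. After relabeling the units and changing their signs, we may assume $G(I-H)=\lambda Q$. The matrix $N$ remains strictly triangular in some order.

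Let $\Gamma_i$ be the facet $\zeta_i=1$ of the cube. In the variable $b$, the cell $Y_{e_i}$ is $\lambda Q\Gamma_i+R_+Ge_i$. The only cell other than $Y_0^*$ that contains $\lambda Q\Gamma_i$ is $Y^*_{e_i}$, which is $\lambda Q\Gamma_i+R_+e_i$. Therefore $G$ is diagonal with positive entries. Now $T=\lambda^{-1}G(I-N)$ is a sweep matrix, and $Q-T=\lambda^{-1}G(N-H)$ has rank at most $r$. ■

By Theorem 2, the single-pass network with $\tau(A)$ neurons satisfies the hypotheses of Theorem 4. The bound is thus attained within this class.

## V. Specialization to Fused Lasso and Other Problems

In this section the blocks are scalar unless stated otherwise.

### A. Fused Penalties and Graphs

For $A=[I;D]$, take

$$T=\begin{bmatrix}I&0\\D&I\end{bmatrix},\qquad Q-T=\begin{bmatrix}D^T\\DD^T-I\end{bmatrix}\begin{bmatrix}0&I\end{bmatrix}.$$

Together with (2), this gives $\tau(A)=n-1$. The single-pass state equation for this factorization is exactly that of [1]. That architecture is therefore minimal among exact proximal networks for arbitrary convex penalties on the entries and their differences.

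Next, let $A$ be the incidence matrix of a graph with $n$ vertices, $k$ edges, and two edge-disjoint spanning trees. Then $\tau(A)=k-n+1$. The lower bound is (2).

For the upper bound, list the edges of the first tree. Given an edge $i$, choose $x$ with zero sum that is constant across the earlier edges and has $A_ix=1$. Set $u_i=1$, and complete $u$ on the second tree so that $A^Tu=x$. Then $Qu=Ax$, so $u$ is a witness, and (3) applies.

### B. Total Variation Denoising

Let $A=D$ and $r=\lfloor n/3\rfloor$. Place a neuron $s_j$ at each $j\in[1,3r]$ with $j\equiv0,2\pmod 6$. There are $r$ such indices. Set $s_j=0$ at all other indices, and set $z_j=0$ for $j\notin[1,n-1]$. With $P_j$ denoting the activation with step $2$, compute in four stages

$$\begin{aligned}
z_j&=P_j(b_j+s_j), && j\equiv0,2\\
z_j&=P_j(b_j+z_{j-1}+z_{j+1}), && j\equiv1\\
z_j&=P_j(b_j+s_{j-2}+s_{j+2}-z_{j-3}-z_{j+3}), && j\equiv4\\
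z_j&=P_j(b_j+z_{j-1}+z_{j+1}), && j\equiv3,5
\end{aligned}$$

where congruences are modulo $6$. The state and output equations are

$$\frac{ds_j}{dt}=z_{j-1}+z_{j+1}-s_j,\qquad x=y-D^Tz.\tag{10}$$

This is a single-pass network with $(V^Tz)_j=z_{j-1}+z_{j+1}$. The entry $(Tz)_j$ is $2z_j$ for $j\equiv0,2$, is $(Qz)_j$ for odd $j$, and is $2z_j+z_{j-3}+z_{j+3}$ for $j\equiv4$. Therefore,

$$z^TTz=\tfrac12z^TQz+\sum_jz_j^2+\sum_{j\equiv1\ (\mathrm{mod}\ 3)}z_jz_{j+3}\ \ge\ \tfrac12z^TQz.$$

By Theorem 2, (10) is globally exponentially stable for all convex penalties on the differences. This includes weighted total variation.

The FLSA solution is obtained by soft-thresholding the total variation solution [15]. Appending this operation to (10) solves FLSA with $\lfloor n/3\rfloor$ neurons and the same $2n-1$ projections as in [1]. This does not conflict with Section V-A, because the identity in [15] does not hold for arbitrary penalties.

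### C. Exact Counts for First and Second Differences

*Theorem 5:* Let $d\in\{1,2\}$, and let $A$ be the $k\times n$ matrix of $d$th differences, where $k=n-d\ge1$. Then

$$\tau(A)=\left\lceil\frac{d(k-1)}{2d+1}\right\rceil.$$

This equals $\lfloor n/3\rfloor$ for $d=1$ and $\lceil2(n-3)/5\rceil$ for $d=2$.

*Proof:* *Upper bound.* The case $d=1$ follows from (10). For $d=2$, the matrix $Q$ is Toeplitz with stencil $(1,-4,6,-4,1)$. Process groups of five indices from left to right. In each group, select the local positions $3,2,1$ in this order, with witnesses

$$e_3,\qquad e_2-e_4,\qquad e_1+4e_4+15e_5.$$

Their images under $Q$ reach only the two unselected positions of the preceding group.

In a final group of size one, select its only position. In a final group of size three, select positions $1,3$, with witnesses $e_1$ and $e_2+4e_3$. By (3), $\tau\le2q$ for $k=5q+1$, and $\tau\le2q+1$ for $k=5q+3$. Passing to principal submatrices of $Q-T$ covers the other values of $k$.

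*Ranks and matchings.* Conjugating $Q$ by alternating signs preserves free sequences, so we may take $Q_{ij}=\binom{2d}{d+i-j}$. A minor with increasing row indices $p_l$ and column indices $q_l$ is nonnegative. It is positive exactly when $|p_l-q_l|\le d$ for all $l$. This total positivity property [16] follows from the Cauchy–Binet formula, since $Q$ is a section of a shifted $2d$th power of the bi-infinite bidiagonal matrix of ones.

Join two indices if their distance is at most $d$. For disjoint sets $S$ and $B$ of equal size, $Q[S,B]$ is then nonsingular exactly when $S$ can be matched to $B$. For general disjoint sets, its rank is the size of a maximum matching. In particular, a row or column depends linearly on the others exactly when some maximum matching misses its index.

*Tight indices.* Fix a free sequence, and let $\mathcal N$ be the set of the $r$ indices that it omits. For a member $i$, let $S_i$ be the set of earlier members, and let $B_i$ be the complement of $S_i\cup\{i\}$. The witness shows that adding column $i$ to $Q[S_i,B_i]$ does not increase its rank. Call $i$ *tight* if adding row $i$ does not increase the rank either.

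As $S$ grows along the sequence, $\operatorname{rank}Q[S,S^c]$ increases by one at each member that is not tight, and is otherwise unchanged. It ends at a value at most $r$. Hence at least $k-2r$ members are tight.

For a tight $i$, every maximum matching between $S_i$ and $B_i$ has two properties.

1) It covers every other index within distance $d$ of $i$. Otherwise an edge to $i$ could be added, increasing one of the two ranks.
2) None of its edges has endpoints on both sides of $i$.

To prove 2), let $S'$ and $B'$ be the covered sets, and scale a witness so that $u_i=1$. Row $i$ of $Q[S_i\cup\{i\},B_i]$ is a combination of the rows in $S'$. Thus $(Qu)_i$ is the Schur complement

$$(Qu)_i=(-1)^\nu\,\frac{\det Q[S'\cup\{i\},B'\cup\{i\}]}{\det Q[S',B']},$$

where $\nu$ counts the elements of $S'\cup B'$ below $i$. Since $d\le2$, the only possible edge across $i$ is $\{i-1,i+1\}$. Its presence would make $\nu$ odd and give $(Qu)_i\le0$, a contradiction.

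*Separation.* We claim that at least $d$ elements of $\mathcal N$ lie between any two tight indices. Suppose this fails for $i<i'$. By reflection, we may assume that $i'$ is selected before $i$.

First, no index in $(i,i')$ is selected after $i$. Otherwise, let $j$ be the last one selected, with witness $u$. This vector belongs to the kernels of $Q[S_i,B_i]$ and $Q[S_{i'},B_{i'}]$. By 1), it vanishes within distance $d$ of both $i$ and $i'$.

Let $a\le a'$ be the extreme points of its support in $(i,i')$. Then $(Qu)_{a-d}$, $u_a$, and $(Qu)_{a'+d}$ are nonzero. The three distinct indices $a-d$, $a$, and $a'+d$ must lie in $(\mathcal N\cup\{j\})\cap(i,i')$. This set has at most $d\le2$ elements, a contradiction. Therefore,

$$|B_i\cap(i,i')|<d.\tag{11}$$

Since $i'$ is tight and $B_i\subset B_{i'}$, row $i'$ of $Q[S_i,B_i]$ depends on the other rows. Some maximum matching thus misses $i'$. Choose the least $q\in S_i\cap(i,i']$ missed by any maximum matching, and fix such a matching. By 1), $q>i+d$.

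Let $q'$ be the largest element of $S_i$ below $q$. By (11), $q'\ge q-d$. By minimality, $q'$ is matched to some $c\in B_i$. The index $c$ is not adjacent to $q$, since we could otherwise rematch it to $q$ and miss $q'$. Hence $c<q-d$, and 2) gives $c>i$.

For $d=1$, this contradicts (11). For $d=2$, the index $c$ is the only element of $B_i$ in $(i,i')$, so $q'=q-1$ and $c=q-3$. Then $q-2\in S_i$ has no neighbor in $B_i$ except $c$, which is taken. It is missed, contradicting the choice of $q$. The claim follows.

There are consequently at most $r/d+1$ tight indices. Thus $k-2r\le r/d+1$, and (3) completes the proof. ■

Theorems 4 and 5 show that (10) is optimal for $l_1$ total variation denoising among affine networks with $n-1$ saturating units and a unique equilibrium.

The counts extend to $p$ signals penalized jointly. If $A$ is replaced by $A\otimes I_p$, with blocks of size $p$, every $d_i$ in Lemma 1 is multiplied by $p$. The group fused lasso structure thus has $\tau=p\lfloor n/3\rfloor$.

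## VI. Complexity of Finding the Smallest Network

The reduction below is in the spirit of Khachiyan's hardness result for linear degeneracy [17].

*Theorem 6:* Given a rational matrix $A$ with scalar blocks and an integer $r$, deciding whether $\tau(A)\le r$ is NP-complete.

*Proof:* A free sequence is a certificate by (3). To check member $i$, use Gaussian elimination to compute the image of $L_i$ under $u\mapsto(u_i,(Qu)_i)$. Then test whether this subspace of $R^2$ meets the open positive quadrant.

For hardness, take a subset sum instance with positive integers $a_1,\dots,a_h$ and target $t\ge1$. By appending an integer greater than $2t$, we may assume $h\ge2$ and $\sum_ia_i>2t$. Put

$$\alpha_i=2^i\Big(1+\sum_ja_j\Big),\qquad\beta_i=\alpha_i+a_i,\qquad M_{ij}=\frac1{\beta_j-\alpha_i}-\frac1t.$$

Every square submatrix of the Cauchy matrix $C_{ij}=1/(\beta_j-\alpha_i)$ is nonsingular. The entries of $C[I,J]^{-1}$ sum to $\sum_J\beta_j-\sum_I\alpha_i$ [18]. Therefore,

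$$\det M[I,J]=\det C[I,J]\left(1-\frac{\sum_J\beta_j-\sum_I\alpha_i}{t}\right).$$

By the choice of the $\alpha_i$, this vanishes exactly when $I=J$ and $\sum_Ia_i=t$.

Let $A$ have $2h$ rows and the $h^2$ columns $e_i+M_{ij}e_{h+j}$. Its rows are nonzero, and

$$Q=\begin{bmatrix}hI&M\\M^T&G\end{bmatrix}$$

with $G$ diagonal and positive. We show that a free sequence of length $h+1$ exists exactly when the subset sum instance is solvable.

Suppose such a sequence exists. Write its first $h$ members as $S=I\cup(h+J^c)$, where $|I|=|J|$. The next witness shows that $Q[S,S^c]$ is singular. Up to permutations, this matrix is the direct sum of $M[I,J]$ and $M[I^c,J^c]^T$. One of them is singular, so the instance is solvable.

Conversely, suppose $\sum_Ia_i=t$. Then $M[I,I]$ is singular, and $M[I^c,I^c]$ is nonsingular because $\sum_ia_i>2t$. Select indices in three stages.

1) Select the indices $h+I^c$, with unit vectors as witnesses.
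2) Select each $i\in I$. Its witness is $e_i$ plus the vector supported on $I^c$ that makes $Qu$ vanish on $h+I^c$.
3) Place a nonzero kernel vector of $M[I,I]$ on $h+I$. It is a witness for any index in its support, and we select one such index.

The sequence has length $h+1$. Thus the instance is solvable exactly when $\tau(A)\le h-1$. ■

## VII. Conclusion

The least number of neurons in an exact proximal network for (SA) is the distance in rank from $AA^T$ to the sweep matrices. Consecutive activations remove every neuron that can be removed, and global convergence requires no additional ones. The network of [1] is minimal for general fused penalties, while the $l_1$ problem admits an explicit network with about a third as many neurons.

These results count state variables. They make no claim about settling time or circuit area, and the value of $K$ in Theorem 1 may be large. For second differences, convergence with the minimal number of neurons is proved only with repeated activations. Whether one pass suffices there is left open, as is the value of $\tau$ for differences of order three and higher.

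## References

[1] M. Mohammadi, "A compact neural network for fused lasso signal approximator," *IEEE Trans. Cybern.*, vol. 51, no. 8, pp. 4327–4336, 2021.

[2] S.-J. Kim, K. Koh, S. Boyd, and D. Gorinevsky, "$l_1$ trend filtering," *SIAM Rev.*, vol. 51, no. 2, pp. 339–360, 2009.

[3] D. Tank and J. J. Hopfield, "Simple 'neural' optimization networks: An A/D converter, signal decision circuit, and a linear programming circuit," *IEEE Trans. Circuits Syst.*, vol. 33, no. 5, pp. 533–541, 1986.

[4] X. Hu and J. Wang, "An improved dual neural network for solving a class of quadratic programming problems and its k-winners-take-all application," *IEEE Trans. Neural Netw.*, vol. 19, no. 12, pp. 2022–2031, 2008.

[5] X. Gao and L.-Z. Liao, "A new one-layer neural network for linear and quadratic programming," *IEEE Trans. Neural Netw.*, vol. 21, no. 6, pp. 918–929, 2010.

[6] E. K. Ryu, "Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting," *Math. Program.*, vol. 182, pp. 233–273, 2020.

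[7] Y. Malitsky and M. K. Tam, "Resolvent splitting for sums of monotone operators with minimal lifting," *Math. Program.*, vol. 201, pp. 231–262, 2023.

[8] F. J. Aragón-Artacho, R. I. Boţ, and D. Torregrosa-Belén, "A primal-dual splitting algorithm for composite monotone inclusions with minimal lifting," arXiv:2202.09665, 2022.

[9] F. Xue and H. Zhang, "A frugal primal-dual splitting with minimal lifting over arbitrary rooted trees," arXiv:2607.18932, 2026.

[10] M. Morin, S. Banert, and P. Giselsson, "Frugal splitting operators: Representation, minimal lifting, and convergence," arXiv:2206.11177, 2022.

[11] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.*, vol. 14, no. 5, pp. 877–898, 1976.

[12] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata*, vol. 38, pp. 211–227, 1991.

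[13] A. Daniilidis, R. Deville, and E. Durand-Cartagena, "Metric and geometric relaxations of self-contracted curves," *J. Optim. Theory Appl.*, vol. 182, pp. 81–109, 2019.

[14] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee, "Understanding deep neural networks with rectified linear units," in *Proc. ICLR*, 2018.

[15] J. Friedman, T. Hastie, H. Höfling, and R. Tibshirani, "Pathwise coordinate optimization," *Ann. Appl. Stat.*, vol. 1, no. 2, pp. 302–332, 2007.

[16] S. Karlin, *Total Positivity*, vol. 1. Stanford, CA, USA: Stanford Univ. Press, 1968.

[17] L. Khachiyan, "On the complexity of approximating extremal determinants in matrices," *J. Complexity*, vol. 11, no. 1, pp. 138–153, 1995.

[18] D. E. Knuth, *The Art of Computer Programming*, vol. 1, 3rd ed. Reading, MA, USA: Addison-Wesley, 1997, Sec. 1.2.3.
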